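# The Label Complexity of Conformal Help-Seeking: Reactive Experts & an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In conformalized interactive imitation learning, a robot asks an expert for help when its prediction interval is wide. When the interval is narrow, it relies on occasional labels to notice that the expert has shifted. We determine how rare these labels can be. Consider a learner that sees only the scores it asks for and must ask whenever its threshold exceeds a gate $\tau$. It must keep long-run miscoverage at most $\alpha$, almost surely, against every expert, including experts who react to past queries. Suppose the scores are in fact i.i.d. and exceed $\tau$ with probability $\theta\in(0,\alpha)$. We prove that the learner almost surely uses at least
$$(1-o(1))\,\frac{\log T\,\log\log T}{I(\theta,\alpha)}$$
labels in $T$ rounds, for an explicit constant $I(\theta,\alpha)$. One learner attains this bound for all such $\theta$ without knowing $\theta$. The iterated logarithm is caused by the expert's ability to react. If coverage is required only on sequences fixed in advance, and a gap between $\theta$ and $\alpha$ is known, the optimal expected number of labels is $\Theta(\log T)$.

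## 1 Introduction

A robot policy learned from demonstrations can fall out of date when the person it imitates changes strategy. Zhao et al. (2025) address this with ConformalDAgger. The robot maintains an interval for the expert's action by intermittent quantile tracking (IQT) and asks for help when the interval is wide. While the interval is narrow, a background stream of human interventions keeps it calibrated. The aim is long-run coverage with no assumption on the data.

The background stream is costly. In the main experiments of Zhao et al., it occupies the expert on a fifth of all steps, even when no shift occurs. It cannot simply be removed, since a robot that receives no labels cannot notice a shift. We ask: *how many labels must a robot take from an expert who never shifts, in order to stay valid against one who might?*

Our first contribution is a lower bound with an exact constant (Proposition 1). It applies to learners that observe only queried scores, ask whenever their interval is wide, and are almost surely valid against experts who react to queries. Such a learner needs $(1-o(1))\log T\log\log T/I(\theta,\alpha)$ labels on any i.i.d. stream that exceeds the gate at rate $\theta\in(0,\alpha)$. The difficulty is that a learner may query sparsely until something looks suspicious and heavily ever after. We construct an expert who attempts infinitely many drifts while the learner's observations have *exactly* the stationary law.

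Our second contribution is a learner that matches the constant without knowing $\theta$ (Proposition 2). Against any expert, with probability $1-\delta$, its miscoverage is at most $\alpha$ at every horizon simultaneously.

Third, we separate the two settings that Zhao et al. study. A time series does not react to being labeled, but a human teacher may. Against sequences fixed in advance, and with a known gap between $\theta$ and $\alpha$, the expected cost drops to $\Theta(\log T)$ (Proposition 3).

Finally, we consider learners that are valid against reactive experts and also converge to the oracle threshold on continuous i.i.d. scores with a unique quantile. They need $\omega(\log T\log\log T)$ labels, and a retuned IQT succeeds with any such budget (Proposition 4).

## 2 Related Work

**Online Conformal Prediction with Few Labels.** Gibbs & Candès (2021) obtain long-run coverage on arbitrary sequences under full feedback. Angelopoulos et al. (2024) combine it with convergence on i.i.d. data, and Gui et al. (2026) study the statistical cost of enforcing it. Zhao et al. (2025) introduce intermittent labels, and Wang et al. (2025) bound expected coverage and regret in that model. Zhang et al. (2026) audit a fixed fraction of the stream. Skalse et al. (2026) use $T^{2/3}$ queries on any fixed sequence for a coverage deficit of $O(T^{-1/3})$. They also bound a regret, which we do not. We know of no earlier characterization of the number of labels that long-run coverage itself requires.

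**Label-Efficient Prediction and Inspection.** The closest result is due to Cesa-Bianchi et al. (2005): any query budget growing faster than $\log T\log\log T$ permits almost surely sublinear regret. The upper bound in Proposition 4 is its analogue for coverage and uses the same epoch argument. Our lower bound imposes no budget, since the learner may query without limit on every other stream. Castro et al. (2023) similarly pair a worst-case guarantee with label savings on benign data, using about $\sqrt T$ labels for prediction with experts. Alternating between sparse and full inspection goes back to Dodge (1943). Wald & Wolfowitz (1945) and Derman et al. (1959) give guarantees for arbitrary processes, using sampling rates bounded away from zero.

**Techniques.** Hiding behind a mixture whose average looks innocent is familiar from models of insider trading (Back, 1992). Our use of likelihood ratios follows Lai & Robbins (1985). Our certificate is a doubly robust betting bound in the style of Waudby-Smith et al. (2022). The probes in Section 5 resemble Dodge's screening runs and the hand-back rule of LazyDAgger (Hoque et al., 2021), and we analyze them by a ballot-type count (Dvoretzky & Motzkin, 1947).

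## 3 A Lower Bound for Online Conformal Prediction with Intermittent Labels

**Setting.** Fix a level $\alpha\in(0,1)$, a score bound $B$, and a gate $\tau\in[0,B)$. A score is, for example, the distance between the expert's action and the robot's. Round $t$ has three steps.

1. The learner announces a threshold $q_t$, based on its view so far.
2. The expert chooses a score $s_t\in[0,B]$.
3. The learner draws a seed $\omega_t$, independent of everything so far. From the seed and its view it chooses $\mathrm{obs}_t\in\{0,1\}$. It sees $s_t$ only if $\mathrm{obs}_t=1$.

The *view* $\mathcal V_t$ is generated by $\omega_0,\dots,\omega_t$ and the scores seen by round $t$. Human interventions triggered by an independent coin can be included in the seed. The learner has no side information about the scores. We write
$$\mathrm{err}_t=\mathbf 1\{s_t>q_t\},\quad \mathrm{Err}_T=\sum_{t\le T}\mathrm{err}_t,\quad N_T=\sum_{t\le T}\mathrm{obs}_t,\quad b_t=\mathbf 1\{s_t>\tau\}.$$
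A round is *wide* if $q_t>\tau$. A learner is *gated* if it asks in every wide round, as ConformalDAgger does with its hard threshold.

**Expert Models.** A *reactive* expert may choose $s_t$ using the whole past and private randomness. A *fixed* expert is a deterministic sequence. A *stationary* expert draws i.i.d. scores from a law $P$, and we then set $\theta=P(s>\tau)$. When $\theta<\alpha$, the threshold $\tau$ covers often enough, so a robot that trusted stationarity would never need to ask. A learner is *valid* against a class of experts if, for every expert in the class,
$$\limsup_{T\to\infty}\mathrm{Err}_T/T\le\alpha\quad\text{almost surely.}$$

**Background: Intermittent Quantile Tracking.** IQT observes round $t$ with probability $p_t$, starts from $q_1\in[0,B]$, and updates
$$q_{t+1}=q_t+\frac{\gamma_t}{p_t}(\mathrm{err}_t-\alpha)\,\mathrm{obs}_t .$$
For constant $\gamma$ and $p$, Proposition 1 of Zhao et al. states that $|\mathrm{Err}_T/T-\alpha|=O(1/T)$. This cannot hold on every run when $p<1$. If $q_1=0$ and $s_t\equiv B$, then with probability $(1-p)^T$ no label arrives and every round is an error. The bound does hold for $\mathbb E\,\mathrm{Err}_T$, the form used by Wang et al. (2025). Our notion of validity concerns the errors actually incurred.

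**The Constant.** Let $\mathrm{kl}(\theta,u)=\theta\log\frac\theta u+(1-\theta)\log\frac{1-\theta}{1-u}$. For $0<\theta<\alpha$, define
$$I(\theta,\alpha)=\min\left\{\int_0^1\mathrm{kl}(\theta,u(x))\,\frac{dx}{x}\ :\ u:(0,1]\to(0,1),\ \int_0^1u(x)\,dx\ge\alpha\right\}.$$
The minimizer is $u(x)=U_\theta(\rho x)$. Here $U_\theta(r)$ is the root in $(0,1)$ of $u-\theta=r\,u(1-u)$, and $\rho=\rho(\theta,\alpha)>0$ solves $\int_0^1U_\theta(\rho x)\,dx=\alpha$. Appendix A verifies this and shows that
$$I(\theta,\alpha)\sim\frac{(\alpha-\theta)^2}{\alpha(1-\alpha)}\qquad\text{as }\theta\uparrow\alpha. \tag{1}$$

**Proposition 1.** *Let a learner be valid against reactive experts, and run it on a stationary expert with $0<\theta<\alpha$. If the learner is gated, then almost surely*
$$\liminf_{T\to\infty}\frac{N_T}{\log T\,\log\log T}\ge\frac1{I(\theta,\alpha)}. \tag{2}$$
*For a learner that is not gated, (2) holds almost surely on the event that only $o(T)$ of the first $T$ rounds are wide.*

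The learner may know $P$. For gated learners, Fatou's lemma gives the same bound for $\mathbb E N_T$. The proof is in Appendix B.

The constant has a simple heuristic reading. Suppose the learner asks at rate $\lambda/t$, and the expert exceeds the gate with probability $u(t/T)$. This drift passes for stationary with probability roughly $e^{-\lambda I}$. There are about $\log T$ time scales at which to attempt it, so the learner needs $\lambda I\ge\log\log T$. In particular, the hardest change to guard against is a gradual drift.

## 4 AuditGate: Asking for the Fewest Labels

AuditGate announces only the thresholds $\tau$ and $B$, and asks whenever it announces $B$. It uses sparse random audits to certify that its error count is below target. When certification fails, it raises the query rate in stages.

**Setup.** Fix $\delta\in(0,1)$. Let $L(t)=\log\log\max(t,16)$ and $f_u(b)=u^b(1-u)^{1-b}$. Choose an integer $t_0\ge16$ with $t_0/L(t_0)\ge4/\alpha$. For $k\ge0$, set
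$$L_k=L(t_k),\quad \epsilon_k=\frac{\alpha}{4L_k},\quad t_{k+1}=t_k+\lfloor\epsilon_kt_k\rfloor,\quad \delta_k=\frac{\delta}{5(k+2)\log^2(k+2)}.$$
Then $\sum_k2\delta_k\le\delta$. Block $k$ consists of the rounds in $(t_k,t_{k+1}]$.

**Observation Model: Audits.** Let $\hat\theta_t$ be the mean of the bits $b_r$ audited before round $t$. If this mean is undefined or outside $(0,\alpha)$, set $\hat\theta_t=\alpha/2$. Every round is audited, written $\mathrm{aud}_t=1$, with probability
$$\bar p_t=\min\{1,\lambda_t/t\},\qquad \lambda_t=1+\frac{L(t)+L(t)^{3/4}}{I(\hat\theta_t,\alpha)}.$$

**Quantifying Past Errors: The Certificate.** At time $T=t_k$, let $m=\lfloor T/L_k\rfloor$ and $\mu=\rho(\hat\theta_{m+1},\alpha)\,\lambda_{m+1}/T$. For $m<t\le T$, put
$$u_t=U_{\hat\theta_t}(\mu/\bar p_t),\qquad Y_t=\mathrm{aud}_t\,\log\frac{f_{\hat\theta_t}(b_t)}{f_{u_t}(b_t)}.$$
The certificate is the following upper confidence bound on $\sum_{t\le T}b_t$:
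$$C_k=m+\sum_{m<t\le T}u_t+\frac1\mu\Big(\log\frac1{\delta_k}-\sum_{m<t\le T}Y_t\Big).$$

**Asking for Help: The Fallback.** On block $k$, of length $n$, the fallback runs stages $j=1,2,\dots$ until the block ends. Let
$$\beta_k=\alpha-2\epsilon_k,\qquad D_j=\frac{\epsilon_kn}{3\cdot2^j},\qquad \nu_j=\frac{3n\,(\log(1/\delta_k)+2j)}{D_j^2}.$$
If $\nu_j\ge1$, stage $j$ announces $B$ for the rest of the block. Otherwise it announces $\tau$ and asks when a fresh coin $\chi_t\sim\mathrm{Ber}(\nu_j)$ equals 1. It passes to stage $j+1$ once the sum of $\chi_t(b_t-\beta_k)/\nu_j$ over the stage exceeds $D_j$.

> **Algorithm 1: AuditGate** (audits run in every round)
>
> 1. Announce $B$ in the first $t_0$ rounds.
> 2. For each block $k=0,1,\dots$:
>    - If $C_k\le(\alpha-2\epsilon_k)t_k$, announce $\tau$ throughout the block.
>    - Otherwise, run the fallback on the block.

**Proposition 2.** *AuditGate is gated and valid against reactive experts. Against each of them, with probability at least $1-\delta$, it has $\mathrm{Err}_T\le\alpha T$ for all $T\ge1$. On every stationary expert with $0<\theta<\alpha$, almost surely*
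$$\lim_{T\to\infty}\frac{N_T}{\log T\,\log\log T}=\frac1{I(\theta,\alpha)}.$$

Thus coverage at every horizon costs no more, to first order, than coverage in the limit. The proof is in Appendix C.

*Practical Note.* The lower-order terms decay very slowly, so AuditGate is not a recipe for short deployments. It also spends coverage saved in earlier rounds, which long-run validity permits. Detecting shifts promptly is a stronger requirement.

## 5 Experts Who Do Not React

The expert behind Proposition 1 abandons a drift once the labels requested begin to reveal it. A fixed sequence cannot do so. The learner can therefore confirm a suspicion by continuing to watch, and become more vigilant only after a confirmation.

**ProbeGate.** Fix $\beta\in(0,\alpha)$ and $\delta\in(0,1)$. Let $\epsilon=(\alpha-\beta)/2$ and $\kappa_j=(2/\epsilon)\log(2^{j+1}/\delta)$. Announce $B$ for $\lceil1/\epsilon\rceil$ rounds and set $j=1$. Then repeat the following, where $t$ is the time elapsed.

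1. Announce $\tau$ for a block of $n=\lfloor\epsilon t\rfloor$ rounds. In each round, independently start a *probe* with probability $\min\{1,\kappa_j/n\}$.
2. A probe asks in consecutive rounds, beginning with the current one. It stops when the average of its bits is at most $\beta$ or the block ends. If its first $w=\lceil\epsilon n/2\rceil$ running averages all exceed $\beta$, it stops and raises an *alarm*.
3. If the block had an alarm and ended at time $t'$, increase $j$ by one and announce $B$ for the next $t'$ rounds.

As before, the learner asks whenever it announces $B$.

**Proposition 3.** *(i) ProbeGate is gated and valid against fixed experts. Against each of them, with probability at least $1-\delta$, it has $\mathrm{Err}_T\le\alpha T$ for all $T$. On every stationary expert with $\theta<\beta$, it has $\mathbb EN_T=O(\log T)$.*

*(ii) Every gated learner that is valid against fixed experts has $\liminf_T\mathbb EN_T/\log T>0$ on every stationary expert.*

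The proof is in Appendix D.

**Takeaway: validity on every sequence is cheaper than validity in closed loop.** By Propositions 1 and 3, ProbeGate is valid on every individual sequence, yet it is not valid against reactive experts.

## 6 Converging to the Oracle Interval

One may also want the interval to shrink to its ideal size. Call $P$ *regular* if its distribution function $F$ is continuous and $F(q^*)=1-\alpha$ has a unique solution $q^*$. Learners in this section need not be gated.

**Proposition 4.** *(i) Suppose a learner is valid against reactive experts, and $q_t\to q^*$ almost surely on a regular stationary expert. Then on that expert, $N_T/(\log T\log\log T)\to\infty$ almost surely.*

*(ii) For any $g(T)\to\infty$, there are deterministic schedules $p_t,\gamma_t$ for which IQT has, almost surely:*

- *$N_T=O(g(T)\log T\log\log T)$;*
- *$\mathrm{Err}_T/T\to\alpha$ against every reactive expert;*
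- *$q_t\to q^*$ on every regular stationary expert.*

For this goal, no learner improves on a suitably scheduled IQT. The proof is in Appendix E.

## 7 Conclusion

For gated learners without side information, guarding against reactive experts costs $(1+o(1))\log T\log\log T/I(\theta,\alpha)$ labels from a stationary expert with $0<\theta<\alpha$. Guarding only against fixed sequences, with a known gap, costs $\Theta(\log T)$. We have not determined the constant in the second case, the cost at $\theta=0$ or $\theta=\alpha$, or the effect of inputs that predict the score.

# Appendix

## A Additional Background

Besides Hoeffding's inequality, we use three standard facts (Freedman, 1975; Williams, 1991, Chapter 12).

**(F)** Suppose martingale differences are bounded by $c$ in absolute value and their conditional variances sum to at most $v$. Then their partial sums ever reach $x>0$ with probability at most $\exp(-x^2/(2v+2cx/3))$.

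**(L)** Let $A_k\in\mathcal H_k$ for a filtration $(\mathcal H_k)$. Almost surely, $\sum_k\mathbf 1_{A_k}$ and $\sum_k\mathbb P(A_k\mid\mathcal H_{k-1})$ are both finite or both infinite. In the second case, the ratio of their partial sums tends to 1.

**(S)** A square-integrable martingale with predictable variation $V_n$ is almost surely $o(V_n)+O(1)$.

**Properties of the Constant.** The map $u\mapsto\partial_u\mathrm{kl}(\theta,u)=\frac{u-\theta}{u(1-u)}$ has positive derivative and sends $(0,1)$ onto $\mathbb R$. Its inverse $U_\theta(r)$ is therefore smooth in $(\theta,r)$ and increasing in $r$, with $U_\theta(0)=\theta$. By the implicit function theorem, $\rho(\theta,\alpha)$ is smooth on $(0,1)^2$. It is positive exactly when $\theta<\alpha$.

For each $x$, the value $U_\theta(\rho x)$ minimizes $\mathrm{kl}(\theta,u)/x-\rho u$. Integrating over $x$ shows that it solves the problem defining $I$. With $h(r)=\mathrm{kl}(\theta,U_\theta(r))$,
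$$I(\theta,\alpha)=\int_0^1h(\rho x)\,\frac{dx}x .$$
Since $h(0)=0$, the function $h(r)/r$ is smooth in $(\theta,r)$. Hence $I$ is smooth and positive for $0<\theta<\alpha<1$.

Finally, let $\sigma^2=\theta(1-\theta)$. Then $U_\theta(r)=\theta+\sigma^2r+O(r^2)$ and $h(r)=\sigma^2r^2/2+O(r^3)$. As $\theta\uparrow\alpha$, this gives $\rho\sim2(\alpha-\theta)/\sigma^2$ and $I\sim\sigma^2\rho^2/4$, which proves (1).

## B Proof of Proposition 1

Fix $\alpha'\in(\alpha,1)$, $M>1$ and $\xi>0$. Let $u(x)=U_\theta(\rho(\theta,\alpha')x)$, so that $\theta\le u(x)\le u(1)<1$ on $[0,1]$. Choose $a\in(0,1/2]$ and $\eta>0$ with $\int_a^1u(x)\,dx=\alpha+3\eta$.

For a *phase* $\phi\in(0,1]$, let $T_k=a^{-(k-\phi)}$. The windows $J_k=\mathbb N\cap(aT_k,T_k]$, for $k\ge1$, partition the rounds. For $t\in J_k$, put $u_t=u(t/T_k)$.

**The Expert.** At the start of $J_k$, the expert privately draws $Z_k\sim\mathrm{Ber}(\theta/M)$ and sets $R=1$. A round is *active* if $R\le M$ at its start. In an active round, let
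$$\pi_t=\frac{\theta R}M\le\theta,\qquad v_t=\frac{\theta-\pi_tu_t}{1-\pi_t}\in[0,\theta].$$
The expert draws $b_t\sim\mathrm{Ber}(u_t)$ if $Z_k=1$, and $b_t\sim\mathrm{Ber}(v_t)$ if $Z_k=0$. If the learner asks, the expert multiplies $R$ by $f_{u_t}(b_t)/f_\theta(b_t)$.

In an inactive round, the expert draws $b_t\sim\mathrm{Ber}(\theta)$ and leaves $R$ unchanged. In every round, $s_t$ is drawn from $P$ conditioned on $\mathbf 1\{s>\tau\}=b_t$.

Let $R_k$ be the value of $R$ at the end of $J_k$. It is a function of the learner's view, and $R_k\le M/\theta$. If $R_k\le M$, every round of $J_k$ was active.

**Lemma 1.** *The learner's entire view has the same law under this expert as under the stationary expert $P$. Moreover,*
$$\mathbb P\big(Z_k=1\mid\mathcal V_{\lfloor T_k\rfloor},Z_1,\dots,Z_{k-1}\big)=\theta R_k/M.$$

*Proof.* We show by induction within $J_k$ that $\theta R/M$ is the conditional probability of $Z_k=1$, given the current view and $Z_1,\dots,Z_{k-1}$. This holds at the start of the window.

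In an active round, $b_t$ then has conditional mean $\pi_tu_t+(1-\pi_t)v_t=\theta$, so $s_t$ has conditional law $P$. The seed is independent of $(Z_k,s_t)$ and the past. If the learner does not ask, the conditional probability is unchanged. If it asks, Bayes' rule multiplies the probability by $f_{u_t}(b_t)/f_\theta(b_t)$. In an inactive round, $s_t$ has law $P$ whatever $Z_k$ is, and nothing changes. This completes the induction.

In every round, therefore, $s_t$ has law $P$ given $\mathcal V_{t-1}$ and $\omega_t$. This determines the law of the view. ∎

Let $A_k$ be the event that $R_k\le M$ and at most $\eta T_k$ rounds of $J_k$ are wide. This event is also determined by the view.

**Lemma 2.** *If the learner is valid against reactive experts, then under the stationary expert, $S:=\sum_kR_k\mathbf 1_{A_k}<\infty$ almost surely.*

*Proof.* Work first under the expert above. We may draw independent bits $b_t^*\sim\mathrm{Ber}(u_t)$ in advance and use them in the active rounds with $Z_k=1$. Since $\sum_{t\in J_k}u_t=(\alpha+3\eta)T_k+O(1)$, Hoeffding's inequality and Borel–Cantelli give $\sum_{t\in J_k}b^*_t\ge(\alpha+2\eta)T_k$ for all large $k$.

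A round with $b_t=1$ is an error unless it is wide. So for large $k$, the event $A_k\cap\{Z_k=1\}$ implies $\mathrm{Err}_{\lfloor T_k\rfloor}\ge(\alpha+\eta)T_k$. By validity, almost surely only finitely many of these events occur.

Apply (L) with $\mathcal H_k=\mathcal V_{\lfloor T_{k+1}\rfloor}\vee\sigma(Z_1,\dots,Z_k)$. By Lemma 1,
$$\mathbb P\big(A_k\cap\{Z_k=1\}\mid\mathcal H_{k-1}\big)=\mathbf 1_{A_k}\,\theta R_k/M.$$
Hence $S<\infty$ almost surely. Since $S$ is a function of the view, Lemma 1 transfers this conclusion to the stationary expert. ∎

*Proof of Proposition 1.* We now work under the stationary expert. If the learner is not gated, we restrict to the event that $o(T)$ rounds are wide. Let $\Lambda=\log(1/a)$. The number of indices $k$ with $T_k\le T$ is $K=\log T/\Lambda+O(1)$. We claim that, almost surely,
$$\liminf_{T\to\infty}\frac{1}{K\log K}\sum_{t\le T}\mathrm{obs}_t\big(\mathrm{kl}(\theta,u_t)+\xi\big)\ge1-\frac1M. \tag{3}$$
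At horizons with $N_T>K^2$, the sum is at least $\xi K^2$. It therefore suffices to consider horizons with $N_T\le K^2$.

**Most windows satisfy $A_k$.** Given the view before $J_k$, the likelihood ratio $R_k$ has mean 1, so it exceeds $M$ with probability at most $1/M$. By (S), at most $(1/M+o(1))K$ of the first $K$ windows have $R_k>M$.

For a gated learner, a window $k\le K$ can have more than $\eta T_k$ wide rounds only if $\eta T_k<N_T\le K^2$. There are $O(\log K)$ such windows. If instead $o(T)$ rounds are wide, only finitely many windows have that many wide rounds. In both cases, the set $G$ of indices $k\le K$ for which $A_k$ holds has $|G|\ge(1-1/M-o(1))K$.

**The likelihood ratios are small.** By Jensen's inequality and Lemma 2,
$$\sum_{k\le K}\log\frac1{R_k}\ \ge\ |G|\log\frac{|G|}S-K\log\frac M\theta\ \ge\ \Big(1-\frac1M-o(1)\Big)K\log K .$$
The left side is the sum of $\log(f_\theta(b_t)/f_{u_t}(b_t))$ over active observed rounds $t\le T_K$. Given $\mathcal V_{t-1}$ and $\omega_t$, each term has mean $\mathrm{kl}(\theta,u_t)\ge0$, and the terms are uniformly bounded. By (S), the left side is at most
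$$\sum_{t\le T}\mathrm{obs}_t\,\mathrm{kl}(\theta,u_t)+\xi N_T+O(1).$$
This proves (3).

**Averaging over the phase.** The stationary run does not depend on $\phi$. By Fubini's theorem, almost surely (3) holds for almost every $\phi$. For fixed $t$ and uniform $\phi$, the position $t/T_k$ of $t$ in its window has density $1/(\Lambda x)$ on $(a,1]$. Hence, for every $t$,
$$\int_0^1\mathrm{kl}(\theta,u_t)\,d\phi=\frac1\Lambda\int_a^1\mathrm{kl}(\theta,u(x))\frac{dx}x\le\frac{I(\theta,\alpha')}\Lambda .$$
We have $K\log K\sim\log T\log\log T/\Lambda$. Integrating (3) over $\phi$ with Fatou's lemma therefore gives
$$\big(I(\theta,\alpha')+\xi\Lambda\big)\,\liminf_{T\to\infty}\frac{N_T}{\log T\log\log T}\ge1-\frac1M .$$
Let $\xi\downarrow0$, then $M\to\infty$, then $\alpha'\downarrow\alpha$, each along a sequence. Continuity of $I$ gives (2). ∎

## C Proof of Proposition 2

The choice of $t_0$ ensures $\epsilon_kt_k\ge1$, so $\epsilon_k/4\le\log(t_{k+1}/t_k)\le1$. Since $\epsilon_k$ is decreasing, $k\epsilon_k/4\le\log t_k\le\log t_0+k$. Consequently, as $k\to\infty$,
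$$k=O(L_k\log t_k),\qquad \log k=L_k+O(\log L_k),\qquad\log(1/\delta_k)=L_k+O(\log L_k). \tag{4}$$
Constants below may depend on $\theta$, $\alpha$ and $\delta$. We first show that the certificate is sound, then that it usually succeeds, and then that the fallback is safe and cheap.

**Lemma 3.** *Against any reactive expert, $\mathbb P\big(\sum_{t\le t_k}b_t>C_k\big)\le\delta_k$.*

*Proof.* If $u=U_\vartheta(r)$, then $f_\vartheta(b)/f_u(b)=1-r(b-u)$ for both $b=0$ and $b=1$. The quantities $\mu$, $\bar p_t$ and $u_t$ are determined before round $t$, for $t>m$. So, given the past and $s_t$,
$$\mathbb E\,e^{Y_t}=1-\bar p_t\cdot\frac\mu{\bar p_t}(b_t-u_t)\le e^{-\mu(b_t-u_t)}.$$
Thus $\exp\sum_{m<t\le t_k}\big(\mu(b_t-u_t)+Y_t\big)$ has mean at most 1. By Markov's inequality, it exceeds $1/\delta_k$ with probability at most $\delta_k$. Rearrange, and bound each of the first $m$ bits by 1. ∎

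**Lemma 4.** *Consider a stationary expert with $0<\theta<\alpha$. Let $G_k$ be the event that $|\hat\theta_t-\theta|\le1/L_k$ for all $t$ with $\lfloor t_k/L_k\rfloor<t\le t_k$. Almost surely, $\hat\theta_t\to\theta$ and $G_k$ holds for all large $k$. Also, for large $k$,*
$$\mathbb P\big(G_k\cap\{C_k>(\alpha-2\epsilon_k)t_k\}\big)\le\exp(-L_k^{1/3}).$$

*Proof.* Since $\bar p_t\ge1/t$, (L) shows that eventually at least $\frac12\log t$ audits precede round $t$. The audited bits are i.i.d. $\mathrm{Ber}(\theta)$, because each audit decision is independent of the current bit. By Hoeffding's inequality and Borel–Cantelli, the mean of the first $n$ of them is eventually within $n^{-1/3}$ of $\theta$. Hence $|\hat\theta_t-\theta|=O((\log t)^{-1/3})$ almost surely, which gives the first assertions.

Write $T=t_k$, $L=L_k$, $\rho=\rho(\theta,\alpha)$, $I=I(\theta,\alpha)$ and $\lambda=(L+L^{3/4})/I$. For $m<t\le T$, we have $L(t)=L+o(1)$. On $G_k$, for large $k$, smoothness gives uniformly in this range
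$$\bar p_t=\frac{\lambda+O(1)}t,\qquad\mu=\frac{\rho\lambda+O(1)}T,\qquad u_t=U_\theta(\rho t/T)+O(1/L).$$
It follows that $m+\sum u_t=\alpha T+O(T/L)$.

The numbers $\hat\theta_t$ and $u_t$ lie in a fixed compact subset of $(0,1)$. So $Y_t$ is uniformly bounded, with conditional mean $(\lambda h(\rho t/T)+O(1))/t$ and conditional variance $O(L/t)$. Over $m<t\le T$, we have $\sum1/t=O(\log L)$. Since $h(\rho x)/x$ is Lipschitz on $[0,1]$, we also have $\sum h(\rho t/T)/t=I+O(1/L)$. The conditional means therefore sum to $L+L^{3/4}+O(\log L)$, and the variances sum to $O(L\log L)$.

Apply (F) to the centered $Y_t$, stopped just before the first $t>m$ with $|\hat\theta_t-\theta|>1/L$. This stopping rule is predictable. Outside an event of probability $\exp(-\Omega(\sqrt L/\log L))$, on $G_k$ we get
$$\sum_{m<t\le T} Y_t\ge L+\tfrac12L^{3/4}-O(\log L).$$
Together with (4), this gives $C_k\le\alpha T-\Omega(TL^{-1/4})$. For large $k$ this is below $(\alpha-2\epsilon_k)T$, because $\epsilon_k=O(1/L)$. ∎

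**Lemma 5.** *Condition on the past, and suppose the fallback runs on block $k$, of length $n$. Against any reactive expert, with probability at least $1-\delta_k$, it makes at most $(\alpha-\epsilon_k)n$ errors. On a stationary expert with $\theta\le\beta_k$, it requests $O(L_k^3)$ labels in expectation.*

*Proof.* Consider a stage with $\nu_j<1$. Any martingale over this stage with increments and conditional variances bounded by $1/\nu_j$ reaches $D_j$ with probability at most
$$\exp\big(-\nu_jD_j^2/(3n)\big)=\delta_ke^{-2j}. \tag{5}$$
This follows from (F) and $D_j\le n$.

The stage's statistic never exceeds $D_j+1/\nu_j\le2D_j$. Apply (5) to the increments $(b_t-\beta_k)(1-\chi_t/\nu_j)$. Except with probability $\delta_ke^{-2j}$, the sum of $b_t-\beta_k$ over the stage is at most $3D_j$. A stage that announces $B$ makes no errors. Summing over stages, with probability at least $1-\delta_k$ there are at most $\beta_kn+\sum_j3D_j=(\alpha-\epsilon_k)n$ errors.

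If $\theta\le\beta_k$, the statistic is at most the martingale $\sum\chi_t(b_t-\theta)/\nu_j$. By (5), stage $j$ is reached with probability at most $e^{-2(j-1)}$. Once reached, it requests at most $n\nu_j$ labels in expectation, also when $\nu_j\ge1$. Since $4<e^2$, the total is at most
$$\sum_{j\ge1}e^{-2(j-1)}\,\frac{27\cdot4^j\,(\log(1/\delta_k)+2j)}{\epsilon_k^2}=O(L_k^3).\qquad∎$$

*Proof of Proposition 2.* **Coverage.** Say that block $k$ *fails* if $\sum_{t\le t_k}b_t>C_k$, or if the fallback runs and violates the error bound of Lemma 5. This has probability at most $2\delta_k$. Suppose that block $k$ does not fail and that, for some $c\ge0$,
$$\mathrm{Err}_{t_k}\le(\alpha-\epsilon_k)t_k+c. \tag{6}$$
The block has length at most $\epsilon_kt_k$, so $\mathrm{Err}_t\le\alpha t+c$ throughout it.

We always have $\mathrm{err}_t\le b_t$. If the certificate succeeds, then $\mathrm{Err}_{t_{k+1}}\le C_k+\epsilon_kt_k\le(\alpha-\epsilon_k)t_k$. Otherwise Lemma 5 gives $\mathrm{Err}_{t_{k+1}}\le(\alpha-\epsilon_k)t_{k+1}+c$. Since $\epsilon_{k+1}\le\epsilon_k$, (6) holds for $k+1$ in both cases.

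With probability at least $1-\delta$, no block fails. As $\mathrm{Err}_{t_0}=0$, we may then take $c=0$. Almost surely, no block fails from some $k_0$ on. Taking $c=t_{k_0}$ proves validity.

**Labels.** By Lemma 4, $\bar p_t\sim L(t)/(tI(\theta,\alpha))$. By (L), the number of audits is almost surely asymptotic to $\log T\log\log T/I(\theta,\alpha)$.

Let $X_k$ be the number of labels the fallback requests in block $k$. The event $G_k$ is determined by time $t_k$, and $\theta\le\beta_k$ for large $k$. Lemmas 4 and 5, with (4), give
$$\mathbb E[X_k\mathbf 1_{G_k}]=O\big(L_k^3\exp(-L_k^{1/3})\big)=O(1/\log^2k).$$
Thus $\sum_{k\ge2}X_k\mathbf 1_{G_k}/k<\infty$ almost surely. Since $G_k$ eventually holds, Kronecker's lemma gives $\sum_{k\le K}X_k=o(K)$. By (4), only $O(\log T\log\log T)$ blocks begin by time $T$. The fallback therefore contributes $o(\log T\log\log T)$ labels. ∎

## D Proof of Proposition 3

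Call a block of length $n$ *bad* if its bits sum to more than $(\alpha-\epsilon)n$.

**Lemma 6.** *Against a fixed expert, and given the past, a bad block run with counter $j$ has no alarm with probability at most $x_j:=\delta2^{-j-1}$.*

*Proof.* Number the block's rounds $1,\dots,n$, and let $S_i=\sum_{r\le i}(b_r-\beta)$. Then $S_0=0$ and $S_n>\epsilon n$. For each integer $0\le l\le\epsilon n$, let $i_l<n$ be the last index with $S_{i_l}\le l$. Increments are at most 1, so $S_{i_l}>l-1$, and the indices $i_l$ are distinct.

A probe started in round $i_l+1$ has every running average above $\beta$, because $S_i>l\ge S_{i_l}$ for all $i>i_l$. There are more than $\epsilon n$ such starting rounds. At most $w-1<\epsilon n/2$ of them leave fewer than $w$ rounds in the block. A probe started at any of the others raises an alarm. The probability of starting none is at most $e^{-\kappa_j\epsilon/2}=x_j$. ∎

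*Proof of (i).* **Coverage.** The expected number of bad blocks missed while the counter equals $j$ is at most $x_j/(1-x_j)\le2x_j$. These bounds sum to $\delta$. So no bad block is missed with probability at least $1-\delta$, and almost surely only finitely many are.

Suppose $\mathrm{Err}_t\le(\alpha-\epsilon)t+c$ at the start of a block. Then the error count is at most $\alpha t+c$ throughout the block. A block that is not bad preserves the assumed inequality. A block with an alarm, ending at $t'$, is followed by $t'$ error-free rounds. This also restores the inequality, since $\alpha t'\le(\alpha-\epsilon)2t'$. Take $c=0$ if no bad block is missed. Otherwise start the induction after the last miss, with $c$ equal to the time elapsed.

**Labels.** Suppose the expert is stationary with $\theta<\beta$. By Hoeffding's inequality, a probe survives its first $i$ bits with probability at most $e^{-2i(\beta-\theta)^2}$. Each probe thus costs $O(1)$ labels in expectation.

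Every increase of the counter doubles the time elapsed. A block starting at time $t$ therefore has $j\le1+\log_2t$. It also has $w\ge\epsilon^2t/4$, so it raises an alarm with probability $O(\log t)\,e^{-\Omega(t)}$. Summing over $t$, the final counter and the total number of wide rounds both have finite expectation. Since $\kappa_j=O(j)$, the expected cost of each block is bounded by a constant. At most $O(\log T)$ blocks begin by time $T$. ∎

*Proof of (ii).* Fix an integer $d>1/(1-\alpha)$. Under the stationary expert, let $y_k$ be the probability that the learner asks at least once in $(d^{k-1},d^k]$. It suffices to show $\liminf_ky_k>0$.

Suppose not, and choose an infinite set $\mathcal K$ with $\sum_{k\in\mathcal K}y_k<1$. With positive probability, the learner never asks in the windows indexed by $\mathcal K$. Replace every score in those windows by $B$. On that event the learner's run is unchanged, and gating forces $q_t\le\tau<B$ in those windows. Hence $\mathrm{Err}_{d^k}/d^k\ge1-1/d>\alpha$ for all $k\in\mathcal K$.

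The modified score sequence is independent of the learner's seeds. By Fubini's theorem, validity fails on some deterministic sequence, a contradiction. ∎

## E Proof of Proposition 4

*Proof of (i).* For $\tau$ slightly above $q^*$, we have $\theta=1-F(\tau)\in(0,\alpha)$, and only finitely many rounds are wide. Apply Proposition 1 along a sequence $\tau\downarrow q^*$. Then $\theta\uparrow\alpha$, and $I(\theta,\alpha)\to0$ by (1). ∎

*Proof of (ii).* Choose a nondecreasing sequence $w_k\to\infty$ with $1\le w_k\le k+1$ and $w_k^3\le\max\{1,\inf_{T\ge2^k}g(T)\}$. In epoch $k$, meaning $2^k\le t<2^{k+1}$, set
$$\gamma_t=w_k2^{-k},\qquad p_t=\min\{1,\ w_k^3\,2^{-k}\log(k+2)\}.$$
The label bound follows from (L). The ratios $\gamma_t/p_t$ tend to zero. The iterates are bounded, since an update cannot increase $q_t$ when $q_t>B$ or decrease it when $q_t<0$ (Zhao et al., 2025, Lemma 1).

Write $q_{t+1}-q_t=\gamma_t(e_t+\xi_t)$. For coverage, we take $e_t=\mathrm{err}_t-\alpha$. For convergence on a stationary expert, we take $e_t=1-F(q_t)-\alpha$. In both cases, $\xi_t$ is a martingale difference bounded by $2/p_t$, with conditional variance at most $1/p_t$.

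Let $\zeta_k$ be the largest value of $|\sum\gamma_t\xi_t|$ over subintervals of epoch $k$. For each fixed $x>0$, (F) gives
$$\mathbb P(\zeta_k>x)\le2\exp\big(-\Omega(w_k\log(k+2))\big).$$
This is summable, so $\zeta_k\to0$ almost surely.

**Coverage.** Over any initial segment of epoch $k$, telescoping gives
$$\Big|\sum(\mathrm{err}_t-\alpha)\Big|\le(O(1)+\zeta_k)\,2^k/w_k=o(2^k).$$
Summing over epochs gives $\mathrm{Err}_T-\alpha T=o(T)$.

**Convergence.** Fix $x>0$. By regularity, there is $c>0$ with $e_t\le-c$ whenever $q_t>q^*+x$. If $q_t>q^*+x$ throughout epoch $k$, the threshold falls by at least $cw_k-\zeta_k$. This is impossible for large $k$, since the iterates are bounded.

Every late excursion above $q^*+x$ therefore meets at most two epochs, say $k$ and $k+1$. It starts at $q^*+x+o(1)$ and rises by at most $\zeta_k+\zeta_{k+1}$. Hence $\limsup_t q_t\le q^*+x$. The same argument gives $\liminf_t q_t\ge q^*-x$. Letting $x\downarrow0$ along a sequence completes the proof. ∎
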